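# The block length of group secret key agreement over state-dependent broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a nested linear deterministic broadcast channel with public discussion, a sender and $k$ receivers have the same secret key capacity as a single pair. We ask how many channel blocks $n$ they need to come close to it. The honest receivers' states are public, and key length is measured by the eavesdropper's equivocation minus the largest equivocation of a receiver. Let $H^*$ be the largest binary entropy of a layer's erasure probability, fix $\eta>0$, and let $k$ be large. If $n\le 2^{(H^*-\eta)k}$, every protocol falls short of capacity by $\Omega(1/\log n)$. This includes nonlinear and interactive protocols with arbitrarily long packets. If $n\ge 2^{(H^*+\eta)k}$ and packets are long, the gap is exponentially small in $k$, and we determine it within a factor $O(\sqrt{\log k})$. Hence, with long packets, $2^{(H^*+o(1))k}$ blocks are necessary and sufficient for a gap that is $o(1/k)$ but not exponentially small. For linear protocols over fields of sufficiently large characteristic, we prove that the gap below the threshold is a positive constant, and we find its order. The bounds for general protocols also hold for the degrees of freedom of the state-dependent Gaussian channel.

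**Keywords:** Secret key sharing, multi-terminal secrecy, public discussion, finite block length, channel diversity, entropy inequalities.

## I. Introduction

We study a group of $m=k+1$ honest terminals that wants a common key, hidden from a passive eavesdropper Eve. One terminal, Alice, broadcasts $n$ packets. Each of the other $k$ terminals, and Eve, receives a part of each packet that depends on its own random channel state. The terminals may also talk without limit over a public channel.

Jafari Siavoshani, Mishra, Fragouli and Diggavi [1] proved that the key capacity of the nested deterministic channel does not depend on $m$. They proved the same for the degrees of freedom of the Gaussian channel. Their protocol sorts the packets by the set of terminals that received them, and applies the law of large numbers to Eve's receptions within each class. There are $2^k$ classes, so this argument needs exponentially many independent channel states. The number of such states is limited by the coherence time and bandwidth of the channel. The invariance of capacity is therefore useful to a large group only if the exponential cost can be avoided.

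We show that, close to capacity, it cannot be avoided. A new entropy inequality implies that any nearly optimal protocol behaves as if it treated the classes separately. It must in effect predict how much of each class Eve received, and it pays for its error in every class. We complement this converse with a protocol that pools these errors along a tree. The two bounds give the same threshold for $n$.

For general protocols, the gap that we prove below the threshold has order $1/\log n$. For linear protocols in large characteristic, a second argument, based on traces, raises it to a constant.

### A. Related Work

Key agreement by public discussion began with Maurer [4] and Ahlswede and Csiszár [5]. Multi-terminal channel models were treated by Csiszár and Narayan [6]. Rates that do not decay with the number of receivers appear in [7] for fading wiretap channels and in [1]–[3] for key agreement. In these results the group is fixed and $n$ tends to infinity.

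Finite block length converses for key agreement were given by Tyagi and Watanabe [8], and two-party second-order rates by Hayashi, Tyagi and Watanabe [9]. These converses remain valid when Eve's observation is revealed to everyone. They cannot detect the effect studied here, which disappears when Eve's states are known (Remark 2).

The closest question we know of concerns the channel diversity needed for interference alignment, where Li and Özgür [10] proved bounds for vector space schemes. Our main converse has no linearity assumption.

Several of our tools are classical. Lemma 1 is a stability version of Shearer's inequality [11] in its level-set form [12]. Its proof uses an idea familiar from slice functions [13]: at fixed Hamming weight, the complement of one bit is a monotone function of the other bits. The passage from protocols to polymatroids is standard in secret sharing [14]. Our tree resembles the dyadic constructions of optimal matching [15]. Lemma 4 is an approximate form of the scaling to isotropic position in [16], [17].

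Our contributions are as follows.

- We prove a converse for all protocols, and an achievability result for long packets, that locate the threshold $n=2^{(H^*+o(1))k}$. Above the threshold they agree within a factor $O(\sqrt{\log k})$.
- For linear protocols in large characteristic, we find the order of the constant gap below the threshold.
- We transfer the general bounds to the degrees of freedom of the Gaussian model.

Section II defines the problem and Section III states the results. Section IV develops the general converse. Sections V, VI and VII treat deterministic channels, linear protocols and Gaussian channels. Section VIII lists open questions.

## II. Notation and Problem Statement

We write $[i:j]=\{i,\dots,j\}$ and $x^+=\max(x,0)$. Logarithms have base two. The binary entropy function is $H_b$, and $H_b^{-1}$ is its inverse on $[0,1/2]$. Positive constants $c,c'$ depend only on the channel parameters $(a_i,\theta_i,p_i)$ defined below. Constants $c_\eta,c'_\eta$ may also depend on $\eta$.

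A *polymatroid* is a nondecreasing submodular set function $g$ with $g(\varnothing)=0$. We put $g(A|B)=g(A\cup B)-g(B)$.

We use the bounded differences inequalities [20]. Suppose that changing one of $n$ independent arguments changes $\xi$ by at most $b$. Then $\operatorname{Var}\xi\le nb^2/4$ and $\mathbb E e^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2nb^2/8}$ for all real $\lambda$. For $k$ such variables it follows that
$$\mathbb E\min_j\xi_j\ge\min_j\mathbb E\xi_j-b\sqrt{(n/2)\ln k}.\tag{1}$$

### A. Deterministic Broadcast Channel

In block $t$, Alice sends $X[t]\in\mathbb F_q^L$. A receiver in state $i\in[0:s]$ observes its state and $\mathbf F_iX[t]$, where
$$0=\ker\mathbf F_s\subsetneq\dots\subsetneq\ker\mathbf F_0=\mathbb F_q^L.$$
After a change of basis [1, Proposition 1], the packet consists of $s$ layers, and state $i$ reveals the first $i$ of them. Layer $i$ occupies a fixed fraction $a_i>0$ of the packet. The case $s=1$ is the packet erasure channel.

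States are independent across receivers and blocks. Each honest receiver is in state $i$ with probability $\delta_i>0$, so it misses layer $i$ with probability $\theta_i=\delta_0+\dots+\delta_{i-1}$. Eve receives layer $i$ with probability $p_i$, where $1>p_1\ge\dots\ge p_s>0$. The symmetric model of [1] has $p_i=1-\theta_i$.

We measure information in packets, that is, in units of $L\log q$ bits. The key capacity is
$$C=\sum_{i=1}^s a_i(1-\theta_i)(1-p_i).$$

### B. Problem Statement

**Definition 1.** In a protocol of block length $n$, the terminals start with independent private random variables $Q_0,\dots,Q_k$. After each transmission, the honest receivers' states become public and the terminals hold an arbitrary discrete public discussion. Alice's inputs may depend on $Q_0$ and on everything public so far. At the end, Alice computes a key $K$ with values in a finite set $\mathcal K$.

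Let $\mathbf S$ be the array of honest states and $D$ the discussion. Receiver $j$'s view $O_j$ consists of $Q_j$, its channel outputs, $\mathbf S$ and $D$. Eve's view $O_{\mathsf E}$ consists of her states and outputs, $\mathbf S$ and $D$.

**Definition 2.** The *net key length* of a protocol is
$$H(K|O_{\mathsf E})-\max_jH(K|O_j).$$
Its supremum over protocols is $\Lambda(n,k)$. The *loss* is $\Gamma(n,k)=nC-\Lambda(n,k)$, and the *gap* is $\Gamma(n,k)/n$.

For $k=1$ the loss is zero, since the key can be everything that the receiver got. Independent repetition of a protocol shows that
$$\Gamma(rn,k)\le r\,\Gamma(n,k)\qquad(r=1,2,\dots).\tag{2}$$

**Remark 1.** Suppose that each receiver recovers $K$ with error probability at most $\epsilon$, and that $I(K;O_{\mathsf E})\le\epsilon$ bits. By Fano's inequality, $H(K)$ exceeds the net key length by at most $1+\epsilon(1+\log|\mathcal K|)$ bits. Our converses apply to the usual notion of a secret key with this correction.

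Keeping the honest states private can increase the net key length by at most $H(\mathbf S)\le nk\log(s+1)$ bits. Measured in packets, this vanishes as $L\to\infty$.

A protocol is *linear* if, given $\mathbf S$ and any public coins, the inputs, the discussion and the key are $\mathbb F_q$-linear functions of a uniformly distributed vector. We write $\Gamma^{\mathsf{lin}}$ for the least loss of such protocols. It also satisfies (2).

### C. State-Dependent Gaussian Broadcast Channel

Here $X[t]\in\mathbb R^L$ has average power at most $P$ per coordinate. A receiver in state $i$ observes its state and $\sqrt{h_i}X[t]$ plus independent standard Gaussian noise, where $h_0<\dots<h_s$. The state distributions and the protocols are as above.

## III. Main Results

For $\sigma\subseteq[1:j]$, let $P_{i,j}(\sigma)=(1-\theta_i)^{|\sigma|}\theta_i^{j-|\sigma|}$. This is the probability that, among the first $j$ receivers, exactly those in $\sigma$ get layer $i$. Define
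$$\Phi_j=\sum_{i=1}^sa_i\sum_{\sigma\subseteq[1:j]}\min\Big\{nP_{i,j}(\sigma),\sqrt{nP_{i,j}(\sigma)}\Big\},\qquad H^*=\max_iH_b(\theta_i).$$
Let $i^*$ attain the maximum. Note that $\Phi_0=\sqrt n$.

**Theorem 1.** For all $n\ge1$ and $k\ge2$, and all $L$ and $q$,
$$\Gamma(n,k)\ge c\max_{1\le j\le k}\frac{\Phi_j}{j}-\sqrt n.\tag{3}$$
If $L\ge L_0(n,k)$, then over every field
$$\Gamma(n,k)\le\Gamma^{\mathsf{lin}}(n,k)\le c'\Big(\frac{\sqrt{\log k}}{k}\sum_{j=0}^k\Phi_j+\sqrt n\log k\Big).\tag{4}$$

These bounds have a threshold at the same place.

**Theorem 2.** Fix $0<\eta<H^*$ and let $k\ge k_0(\eta)$.

1. If $n\le2^{(H^*-\eta)k}$, then for every $L$ and $q$,
$$\Gamma(n,k)/n\ge c_\eta/\log(2n).$$
2. If $n\ge2^{(H^*+\eta)k}$ and $L\ge L_0(n,k)$, then
$$c\,\frac{\Phi_k}{k}\le\Gamma(n,k)\le c'_\eta\sqrt{\log k}\,\frac{\Phi_k}{k},\qquad\text{and}\qquad\frac{\Gamma(n,k)}{n}\le2^{-c_\eta k}.$$

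Let $\epsilon_k>0$ satisfy $k\epsilon_k\to0$ and $\log(1/\epsilon_k)=o(k)$. By Theorem 2, with long packets, the least block length that attains the gap $\epsilon_k$ is
$$n=2^{(H^*+o(1))k}.$$
In particular, no family of protocols attains the gap $\epsilon$ with a block length polynomial in $k$ and $1/\epsilon$.

For fixed $k$ and large $n$, we have
$$\Phi_k=\sqrt n\sum_ia_i\big(\sqrt{\theta_i}+\sqrt{1-\theta_i}\big)^k.$$
So the first-order term of $\Lambda(n,k)$ is independent of $k$, while the $\sqrt n$ term grows exponentially with $k$.

**Theorem 3.** Fix $0<\eta<H^*$.

1. Let $k\ge k_0(\eta)$ and $n\le2^{(H^*-\eta)k}$. If the characteristic of $\mathbb F_q$ exceeds a bound depending on $k$ and $L$, then
$$\Gamma^{\mathsf{lin}}(n,k)/n\ge c\,H_b^{-1}(\eta).$$
2. Let $n=\lfloor2^{(H^*-\eta)k}\rfloor$ and $L\ge L_0(n,k)$. Then over every field, as $k\to\infty$,
$$\Gamma^{\mathsf{lin}}(n,k)/n\le H_b^{-1}(\eta)+o(1).$$

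**Theorem 4.** In the Gaussian model, suppose that $h_0\ge\max(1,1/P)$, and put $b_i=\lceil\frac12\log h_i\rceil$. Consider the binary deterministic channel with the same state distributions whose layer $i$ has $L(b_i-b_{i-1})$ bits. For all $n$ and $k$, the best net key lengths of the two channels differ by at most $c_0nL$ bits, where $c_0$ is an absolute constant.

In the regime of [1], $h_i=Q^{\gamma_i}$ with $0<\gamma_0<\dots<\gamma_s$. Theorems 1 and 2 therefore hold for the Gaussian channel in the limit $Q\to\infty$. The unit of information is then $\frac L2(\gamma_s-\gamma_0)\log Q$ bits, and $a_i=(\gamma_i-\gamma_{i-1})/(\gamma_s-\gamma_0)$.

## IV. Upper Bound for the Key Length of General Protocols

### A. An Entropy Inequality

Let the sets $R_1,\dots,R_k$ cover a finite set $V$. The *pattern* of $v\in V$ is $\pi(v)=\{j:v\in R_j\}$. Define the cells and the level sets
$$V_\sigma=\{v:\pi(v)=\sigma\},\qquad U_w=\{v:|\pi(v)|\ge w\}.$$
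Every polymatroid satisfies $\sum_jg(R_j)\ge\sum_wg(U_w)$. The next lemma describes what happens when this is nearly an equality, even after the level sets are thinned to a subset $T$.

**Lemma 1.** Let $g$ be a polymatroid on $V$. There are numbers $r_\sigma\ge0$ with sum $g(V)$ such that, for every $T\subseteq V$,
$$\sum_{\sigma\neq\varnothing}\big(r_\sigma-g(T\cap V_\sigma)\big)^+\le\Delta(T):=\sum_{j=1}^kg(R_j)-\sum_{w=1}^kg(T\cap U_w).\tag{5}$$

The numbers $r_\sigma$ do not depend on $T$, and no factor is lost for the number of cells.

*Proof.* We build ordered partitions of $V$. Start with
$$\mathcal P_0=(U_k,\ U_{k-1}\setminus U_k,\ \dots,\ U_1\setminus U_2).$$
Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by replacing each block $B$ with the two blocks $B\setminus R_j$ and $B\cap R_j$, in this order. The nonempty blocks of $\mathcal P_k$ are the nonempty cells.

For a block $B$, let $B^-$ be the union of the earlier blocks. Put
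$$g_j(A)=\sum_{B\in\mathcal P_j}g(A\cap B\,|\,B^-),\qquad r_\sigma=g(V_\sigma|V_\sigma^-),$$
with $r_\sigma=0$ for empty cells. By the chain rule and submodularity, $g_j\le g$.

The set $R_j$ is a union of blocks of $\mathcal P_j$, and each such block is a union of consecutive cells. Each $U_w$ is an initial segment of cells. Hence
$$g_j(R_j)=\sum_{\sigma\ni j}r_\sigma,\qquad\sum_jg_j(R_j)=\sum_\sigma|\sigma|r_\sigma=\sum_wg(U_w).\tag{6}$$

Take $B\in\mathcal P_{j-1}$ and write $B_0=B\setminus R_j$ and $B_1=B\cap R_j$. The contribution of $B$ to $g_{j-1}(T)-g_j(T)$ is
$$\begin{aligned}&g\big(T\cap B_1\,|\,B^-\cup(T\cap B_0)\big)-g(T\cap B_1\,|\,B^-\cup B_0)\\&\quad\le g(T\cap B_1\,|\,B^-)-g(T\cap B_1\,|\,B^-\cup B_0)\\&\quad=g(B_0\,|\,B^-)-g\big(B_0\,|\,B^-\cup(T\cap B_1)\big)\\&\quad\le g(B_0\,|\,B^-)-g(B_0\,|\,B^-\cup B_1).\end{aligned}$$
Both inequalities are equalities when $T=R_j$. Therefore
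$$g_{j-1}(T)-g_j(T)\le g_{j-1}(R_j)-g_j(R_j)\le g(R_j)-g_j(R_j).$$
Summing over $j$ and using (6) gives
$$g_0(T)-g_k(T)\le\sum_jg(R_j)-\sum_wg(U_w).$$

With $U_{k+1}=\varnothing$, monotonicity also gives
$$g_0(T)=\sum_wg(T\cap U_w|U_{w+1})\ge g(V)+\sum_wg(T\cap U_w)-\sum_wg(U_w).$$
Together these yield $g(V)-g_k(T)\le\Delta(T)$. Finally, $g_k(T)\le\sum_\sigma\min\{r_\sigma,g(T\cap V_\sigma)\}$, which proves (5). ∎

### B. From a Protocol to a Polymatroid

Fix a protocol and a value of $\mathbf S$, and condition on this value. A *piece* $v=(t,i)$ is layer $i$ of packet $t$. Put $\mu_v=a_i$ and $p_v=p_i$. For a set $A$ of pieces, let $X_A$ be their contents, and let
$$\mu(A)=\sum_{v\in A}\mu_v,\qquad\bar\mu(A)=\sum_{v\in A}p_v\mu_v.$$
Let $R_j$ be the set of pieces that receiver $j$ got, and let $V=\bigcup_jR_j$. Let $T$ be the random set of pieces of $V$ that Eve got. It is independent of the inputs, the discussion and the key.

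Define $f(A)=H(X_A|D)$ and $J(A)=I(K;X_A|D)$. For a number $\kappa\ge\mathbb E_TJ(T)$, set
$$g=f-(J-\kappa)^+,\qquad G_j=\mu(R_j)-\bar\mu(R_j)-J(R_j)+\kappa,\qquad G=\sum_jG_j.$$

Given $Q_0$, the event that the discussion takes a specified value is an intersection of separate conditions on the pairs $(Q_j,X_{R_j})$. Thus $Q_j$ is independent of $K$ given $(X_{R_j},D)$, and can be dropped from $O_j$. Withholding the pieces outside $V$ from Eve can only increase her equivocation. So the net key length is at most the mean over $\mathbf S$ of
$$\frac1k\sum_jJ(R_j)-\mathbb E_TJ(T).$$
The mean of $\mu(R_j)-\bar\mu(R_j)$ is $nC$. For $\kappa=\mathbb E_TJ(T)$ we obtain
$$\mathbb E_{\mathbf S}[G]/k\le nC-(\text{net key length}).\tag{7}$$

**Lemma 2.** The function $g$ is a polymatroid and $g\le\mu$. With $\beta=p_1/(1-p_1)$, there are numbers $z_v\in[0,\mu_v]$ such that
$$g(R_j)\le\bar\mu(R_j)+G_j,\tag{8}$$
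$$\mathbb E_T\,g(A\cap T)\ge\bar\mu(A)-\sum_{v\in A}p_vz_v-\frac{\sqrt n}4\qquad(A\subseteq V),\tag{9}$$
$$\sum_v|\pi(v)|\,p_vz_v\le\beta G.\tag{10}$$

*Proof.* We have $g=\min(f,f')$, where $f'(A)=H(X_A|D,K)+\kappa$. Both $f$ and $f'$ are nondecreasing and submodular, and $f-f'$ is nondecreasing. Such a minimum is submodular [12]. Indeed, the only case that needs a check is
$$f(A)+f'(B)\ge f(A\cap B)+f(A\cup B)-f(B)+f'(B)\ge f(A\cap B)+f'(A\cup B).$$
Clearly $0\le g\le f\le\mu$. Inequality (8) follows from $g\le\mu-J+\kappa$.

For $v=(t,i)$, let $B_v$ consist of the pieces of $T$ outside packet $t$, together with the pieces $(t,i')$ with $i'<i$. This set is independent of the event $v\in T$. Put
$$z_v=\mu_v-\mathbb E_Tf(\{v\}|B_v).$$
Order the pieces lexicographically. In the chain rule for $f(A\cap T)$, the piece $v$ is conditioned on a subset of $B_v$. Hence
$$\mathbb E_Tf(A\cap T)\ge\sum_{v\in A}p_v(\mu_v-z_v).$$
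Changing one of Eve's states changes $J(T)$ by at most one. So
$$\mathbb E_T(J(A\cap T)-\kappa)^+\le\mathbb E_T(J(T)-\kappa)^+\le\tfrac12\sqrt{\operatorname{Var}J(T)}\le\sqrt n/4.$$
This proves (9).

In the chain rule for $f(R_j|T)$, each $v\in R_j\setminus T$ is conditioned on a superset of $B_v$. Hence
$$J(R_j)-\kappa\le\mathbb E_T[J(R_j\cup T)-J(T)]\le\mathbb E_Tf(R_j|T)\le\sum_{v\in R_j}(1-p_v)(\mu_v-z_v).$$
This says that $\sum_{v\in R_j}(1-p_v)z_v\le G_j$. Sum over $j$ and use $p_v\le\beta(1-p_v)$ to get (10). ∎

## V. Group Secret Key Agreement over Deterministic Broadcast Channels

### A. Upper Bound for the Key Length

We prove (3). Take $\kappa=\mathbb E_TJ(T)$. Apply (8) to each $R_j$ and (9) to each $U_w$. A piece $v$ lies in exactly $|\pi(v)|$ sets of each kind. So the $\bar\mu$ terms cancel, and (10) gives
$$\mathbb E_T\Delta(T)\le(1+\beta)G+k\sqrt n/4.$$
Taking $A=V$ in (9) also gives $\bar\mu(V)-g(V)\le\beta G+\sqrt n/4$.

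Since $g\le\mu$, Lemma 1 and the identity $|x|=2x^+-x$ imply
$$\sum_{\sigma\ne\varnothing}|r_\sigma-\mu(T\cap V_\sigma)|\le2\Delta(T)+\mu(T)-g(V).$$
Consequently,
$$\Psi:=\sum_{\sigma\ne\varnothing}\min_r\mathbb E_T|\mu(T\cap V_\sigma)-r|\le(2+3\beta)G+(2k+1)\frac{\sqrt n}4.\tag{11}$$
Here $\Psi$ is the least total error in predicting how much of each cell Eve received. It remains to estimate it.

Suppose that $V_\sigma$ meets $M\ge1$ packets. Then $\mu(T\cap V_\sigma)$ is a sum of $M$ independent variables in $[0,1]$. Each is zero with probability at least $1-p_1$, and is at least $\min_ia_i$ with probability at least $p_s$.

Let $\xi$ be the difference of two independent copies of this sum. Then $\mathbb E\xi^2\ge cM$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2+\mathbb E\xi^2$. By the triangle inequality and Hölder's inequality,
$$\min_r\mathbb E_T|\mu(T\cap V_\sigma)-r|\ge\tfrac12\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{2(\mathbb E\xi^4)^{1/2}}\ge c'\sqrt M.$$

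For each $i$, $M$ is at least the number $N$ of pieces of layer $i$ in the cell. As $\mathbf S$ varies, $N$ is binomial with mean $x=nP_{i,k}(\sigma)$. Hölder's inequality gives
$$\mathbb E\sqrt N\ge\frac{(\mathbb EN)^{3/2}}{(\mathbb EN^2)^{1/2}}\ge\frac x{\sqrt{1+x}}\ge\frac{\min(x,\sqrt x)}{\sqrt2}.$$
The empty pattern contributes at most $\sqrt n$ to $\Phi_k$. Thus $\mathbb E_{\mathbf S}\Psi\ge c(\Phi_k-\sqrt n)$, where we may take $c\le1$.

Now (7) and (11) give $\Gamma\ge c'\Phi_k/k-\sqrt n$. The whole argument can be applied to the first $j$ receivers alone, while still conditioning on all of $\mathbf S$ and $D$. This proves (3). ∎

**Example 1.** Take the erasure channel with all erasure probabilities $1/2$, so that $C=1/4$ and $\beta=1$. Let $k=30$ and $5\cdot10^7\le n\le10^8$. On average, at least $0.91n$ packets are alone in their cells, and each contributes $1/2$ to $\Psi$. By (7) and (11), the gap exceeds $0.003$. By (2), this also holds for smaller $n$. So with 30 receivers, no protocol that uses at most $10^8$ packets has a net key rate of 99% of capacity.

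### B. Lower Bound for the Key Length

Alice sends independent uniform packets. We split each packet into many symbols of a large extension field $\mathbb F$. For $L\ge L_0(n,k)$, the field is large enough for the finitely many general position conditions below. We may also take the symbols small enough that rounding all dimensions to whole symbols costs at most one packet in total. We therefore treat dimensions as real numbers, measured in packets.

The next lemma is the reconciliation step of [1], [2], for a general code.

**Lemma 3.** Fix $\mathbf S$. Let $\mathbf M$ be a matrix whose columns are indexed by the transmitted symbols. Let $\nu(A)$ be the nullity of its submatrix on the pieces in $A$. Then there is a linear protocol with a uniform key of length $\ell=\min_j\nu(R_j)$ that every receiver recovers exactly. If Eve received the set $T$, she learns at most $\nu(T)$ about this key.

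*Proof.* Regard $Y=\ker\mathbf M$ as a space of linear combinations of the symbols. The combinations supported on $A$ form a subspace $Y_A$ of dimension $\nu(A)$.

Choose $Z\subseteq Y$ of codimension $\ell$ in general position, so that $Z+Y_{R_j}=Y$ for all $j$. Alice publishes the combinations in $Z$. The key consists of the combinations in a complement of $Z$ in $Y$. Each receiver can compute all of $Y$. The part of $Y$ known to Eve is $Z+Y_T$, whose dimension exceeds that of $Z$ by at most $\nu(T)$. ∎

Thus
$$\Lambda(n,k)\ge\mathbb E\min_j\nu(R_j)-\mathbb E\nu(T).\tag{12}$$

**Remark 2.** Given $\mathbf S$, changing one of Eve's states changes $\nu(T)$ by at most one. Alice can shorten the key, by a linear map in general position, by $\mathbb E_T\nu(T)+\sqrt{(n/2)\ln(1/\epsilon)}$. The result is perfectly secret except on a set of Eve's states of probability at most $\epsilon$.

If Eve's states were known, the terminals could discard her pieces and take $\mathbf M=0$. By (1), the loss would then be only $O(\sqrt{n\log k})$.

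We now construct $\mathbf M$. Consider first one layer of unit size, which Eve receives with probability $p$. Form a binary tree whose nodes at depth $j\in[0:k]$ are the classes of packets with a given pattern on the first $j$ receivers. Let node $u$ contain $n_u$ packets. Put
$$\alpha=\sqrt{\ln k},\qquad\rho(x)=(px-\alpha\sqrt x)^+.$$
Since $\rho(x)/x$ is nondecreasing, $\rho$ is superadditive.

Give a leaf $u$ exactly $\rho(n_u)$ rows. Give a node $u$ with children $u'$ and $u''$ exactly $\rho(n_u)-\rho(n_{u'})-\rho(n_{u''})$ rows. The subtree at $u$ then has $\rho(n_u)$ rows in total. The rows of a node have generic entries on its packets and zeros elsewhere.

*Receiver $j$.* If a node at depth $j$ consists of packets that receiver $j$ missed, all rows in its subtree vanish on $R_j$. So the rank on $R_j$ is at most $\rho(n)$ minus the sum of $\rho(n_u)$ over those nodes. Therefore
$$\nu(R_j)\ge(1-p)|R_j|-\alpha\sum_{u\text{ at depth }j}\sqrt{n_u}.\tag{13}$$

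*Eve.* Suppose that Eve receives $\tau_u$ packets of node $u$. A generic matrix has rank equal to the size of a maximum matching between its rows and columns. The support of any set of rows is the disjoint union of the maximal nodes that own them. By the deficiency form of Hall's theorem, the rank on $T$ is therefore at least
$$\rho(n)-\sum_u(\rho(n_u)-\tau_u)^+.$$
Hoeffding's inequality gives
$$\mathbb E_T(\rho(n_u)-\tau_u)^+\le\sqrt{n_u}\int_\alpha^\infty e^{-2x^2}dx\le k^{-2}\sqrt{n_u}.$$
Hence
$$\mathbb E_T\nu(T)\le\alpha\sqrt n+k^{-2}\sum_u\sqrt{n_u}.\tag{14}$$

*Sharing the cost.* Bound (13) is worst for receivers deep in the tree. Split each layer into $k$ equal parts, and use the $k$ cyclic orders of the receivers on these parts. Let $\mathbf M$ be the direct sum of the matrices for all parts and layers. Each receiver now appears once at each depth of each layer.

Every count satisfies $\mathbb E\sqrt{n_u}\le\min(\mathbb En_u,\sqrt{\mathbb En_u})$. Summing (13) over parts and layers thus gives a lower bound on $\nu(R_j)$ whose mean is at least
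$$nC-\frac\alpha k\sum_{l=1}^k\Phi_l.$$
Changing the states of one block changes this lower bound by at most $1+\alpha$. From (1), (12) and (14),
$$\Gamma^{\mathsf{lin}}\le\Big(\frac\alpha k+\frac1{k^2}\Big)\sum_{l=0}^k\Phi_l+(1+\alpha)\sqrt{(n/2)\ln k}+\alpha\sqrt n+1.$$
This proves (4) and completes the proof of Theorem 1. ∎

### C. The Threshold

*Proof of Theorem 2, part 1.* First let $n\ge n_0(\eta)$, and put $j=\min\{k,\lceil2\log n/H^*\rceil\}$. Then $j\ge\log n$ and $n\le2^{(H^*-\eta')j}$, where $\eta'=\min(\eta,H^*/2)$.

By the law of large numbers, the patterns with $nP_{i^*,j}(\sigma)\le1$ have total probability at least $1/2$. So $\Phi_j\ge a_{i^*}n/2$, and (3) gives the claim. For $n<n_0$, apply (2) to a multiple of $n$ between $n_0$ and $2n_0$.

*Part 2.* In the Appendix we show that, in this range,
$$\Phi_{j+1}\ge(1+c_\eta)\Phi_j\qquad(0\le j<k).\tag{15}$$
Hence $\sum_j\Phi_j\le c'_\eta\Phi_k$ and $\sqrt n\le(1+c_\eta)^{-k}\Phi_k$. The two bounds on $\Gamma$ now follow from Theorem 1.

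For $0<\lambda\le1/2$ we have $\min(x,\sqrt x)\le x^{1-\lambda}$. Therefore
$$\Phi_k/n\le n^{-\lambda}\max_i\big(\theta_i^{1-\lambda}+(1-\theta_i)^{1-\lambda}\big)^k\le2^{-k(\lambda\eta-O(\lambda^2))}.$$
A small $\lambda$ gives the exponential decay. ∎

## VI. Linear Protocols

### A. Upper Bound for the Key Length

We need the following lemma, proved in the Appendix. Functions of a Hermitian matrix are applied to its eigenvalues.

**Lemma 4.** Let $(W_v)_{v\in V}$ be subspaces of $\mathbb C^N$, and let $T$ be a random subset of $V$ with $\mathbb P[v\in T]=p_v$. For every $\zeta>0$ there are positive semidefinite matrices $A_v$ such that
$$\sum_vA_v\preceq I,\qquad A_v\preceq p_vI,\qquad\sum_v\operatorname{tr}A_v\ge\mathbb E\dim\sum_{v\in T}W_v-\zeta,$$
and $\operatorname{rank}\sum_{v\in B}A_v\le\dim\sum_{v\in B}W_v$ for every $B\subseteq V$.

*Proof of Theorem 3, part 1.* By (2), we may assume that $n\ge\frac122^{(H^*-\eta)k}$. Fix $\mathbf S$ and the public coins.

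*Step 1: passing to $\mathbb C$.* Modulo the span of the discussion, each piece and the key determine subspaces of linear forms. Then $Lf(A)$ is the dimension of the span of the pieces in $A$. Likewise, $LJ(A)$ is the dimension of the intersection of this span with the key space. We may intersect the key space with the span of all pieces, so the ambient dimension is at most $nL$.

There are finitely many rank functions for such arrangements. A rank function realizable in infinitely many characteristics is realizable over $\mathbb C$, by the Nullstellensatz; see [18]. For sufficiently large characteristic, we may thus assume that the arrangement is complex.

Round $\kappa=\mathbb E_TJ(T)$ up to a multiple of $1/L$. This increases $G/k$ by at most one. A generic subspace of codimension $\kappa L$ in the key space meets the span of $A$ in dimension $L(J(A)-\kappa)^+$. After factoring out this subspace, $Lg$ is the rank function of complex subspaces $W_v$.

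*Step 2: a trace inequality.* Apply Lemma 4 with $\zeta=1$, and divide all traces and ranks by $L$. Put
$$A=\sum_vA_v,\qquad M_j=\sum_{v\in R_j}A_v,\qquad e=\sum_v(p_v\mu_v-\operatorname{tr}A_v).$$
Each term of $e$ is nonnegative. With $\omega=\delta_s/2$, (9) and (10) give
$$e\le\mu\{v:|\pi(v)|<\omega k\}+\frac{\beta G}{\omega k}+\frac{\sqrt n}4+1.\tag{16}$$
The eigenvalues of $M_j$ lie in $[0,1]$. So by (8),
$$\operatorname{tr}M_j(I-M_j)\le\operatorname{rank}M_j-\operatorname{tr}M_j\le G_j+e.\tag{17}$$
On the other hand, expanding $I-M_j=(I-A)+\sum_{u\notin R_j}A_u$ gives
$$\sum_j\operatorname{tr}M_j(I-M_j)=\sum_v\Big[|\pi(v)|\operatorname{tr}A_v(I-A)+\frac12\sum_u|\pi(u)\triangle\pi(v)|\operatorname{tr}A_uA_v\Big].\tag{18}$$
Every term on the right is nonnegative.

For $0<d<1$, call $v$ *isolated* if its pattern is at distance at least $dk$ from the empty set and from the pattern of every other piece. Let $\mathcal I$ be the set of isolated pieces. For $v\in\mathcal I$, the bracket in (18) is at least
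$$\frac{dk}2\operatorname{tr}A_v(I-A_v)\ge\frac{dk}2(1-p_1)\operatorname{tr}A_v.$$
Also $\sum_{v\in\mathcal I}\operatorname{tr}A_v\ge\bar\mu(\mathcal I)-e$. Combining this with (17),
$$\frac d2(1-p_1)\bar\mu(\mathcal I)\le G/k+2e.\tag{19}$$

*Step 3: most pieces of layer $i^*$ are isolated.* Take
$$d=\min\{H_b^{-1}(\eta/4),\ \tfrac12\min_i\delta_i\}.$$
Then $d\ge cH_b^{-1}(\eta)$, since $H_b^{-1}(x)$ has order $x/\log(2/x)$ on $(0,1]$.

Let $v$ be a piece of layer $i^*$. With probability tending to one, $|\pi(v)|/k$ is within $d$ of $1-\theta_{i^*}$. With probability tending to one, $\pi(v)$ is also at distance at least $dk$ from the empty set and from the other patterns of the same packet.

Condition on such a value of $\pi(v)$. At most $2^{kH_b(d)}$ patterns $\sigma$ lie within distance $dk$ of it. By symmetry among the receivers, a piece of another packet has any one of these patterns with probability at most
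$$\binom k{|\sigma|}^{-1}\le(k+1)2^{-k(H^*-2H_b(d))}.$$
Here we used $|H_b(x)-H_b(y)|\le H_b(2d)\le2H_b(d)$ for $|x-y|\le2d$. A union bound over these patterns and at most $ns$ pieces gives $s(k+1)2^{-k\eta/4}$, which tends to zero.

Thus $\mathbb E\bar\mu(\mathcal I)\ge(1-o(1))a_{i^*}p_{i^*}n$. The first term of (16) has mean $o(n)$. Taking means in (19) gives $\mathbb E[G]/k\ge(cd-o(1))n$, and (7) finishes the proof. ∎

### B. Lower Bound for the Key Length

*Proof of Theorem 3, part 2.* Fix $d$ with $H_b^{-1}(\eta)<d<1/2$. By the binary rate-distortion theorem, the patterns of each layer can be quantized with mean Hamming error at most $dk$, using
$$2^{k((H^*-H_b(d))^++o(1))}=o(n)$$
values.

Consider a layer of unit size, and group its packets by quantized pattern. Give a group of $n_u$ packets $pn_u$ generic rows supported on it. Then
$$\mathbb E_T\nu(T)=\sum_u\mathbb E_T(\tau_u-pn_u)^+\le\sum_u\sqrt{n_u}=o(n).$$
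Let $\tilde R_j$ be the set of packets whose quantized pattern contains $j$. Counting only the groups inside $\tilde R_j$,
$$\nu(R_j)\ge|R_j\cap\tilde R_j|-p|\tilde R_j|\ge(1-p)|R_j|-|R_j\triangle\tilde R_j|.$$
Use the $k$ cyclic shifts of the quantizer on $k$ equal parts of each layer. For every receiver, the last term then contributes at most $dn$ in the mean. By (1) and (12), the gap is at most $d+o(1)$. Let $d$ decrease to $H_b^{-1}(\eta)$. ∎

## VII. Group Secret Key Agreement over State-Dependent Gaussian Broadcast Channels

*Proof of Theorem 4.* Take any Gaussian protocol and any receiver $r$, possibly Eve. In a block where $r$ has state $i$, truncate each input coordinate $x$ to $2^{-b_i}\lfloor2^{b_i}x\rfloor$. Let $\tilde O_r$ consist of these truncated inputs, the states of $r$, $\mathbf S$ and $D$. We claim that, in bits,
$$|H(K|O_r)-H(K|\tilde O_r)|=O(nL),\tag{20}$$
with an absolute constant.

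Let $y$ be the output for the input $x$. Since $2^{b_i}\le2\sqrt{h_i}$, the integer $\lfloor2^{b_i}x\rfloor-\lfloor2^{b_i}y/\sqrt{h_i}\rfloor$ has mean absolute value at most $3$. Its entropy is therefore bounded by an absolute constant. Hence $H(\tilde O_r|O_r)=O(nL)$, which gives one direction of (20).

For the other direction, modify the experiment by feeding the truncated inputs to the Gaussian channel of $r$. Each output mean moves by at most one. By the chain rule, the relative entropy of the original experiment with respect to the modified one is at most $(nL/2)\log e$.

In the modified experiment, $K$ and $O_r$ are independent given $\tilde O_r$. This is the argument of Section IV-B, with the noise treated as private randomness. Conditional mutual information is at most the relative entropy with respect to any law that has this conditional independence. Thus $I(K;O_r|\tilde O_r)\le(nL/2)\log e$, and (20) follows.

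Alice learns the honest states after each block, so in either model she can simulate all the receivers herself. Given a Gaussian protocol, she simulates it and sends the binary digits $b_0+1,\dots,b_s$ of each input over the deterministic channel. She also publishes $\lfloor2^{b_0}x\rfloor$ for each input coordinate. The resulting views are the $\tilde O_r$.

Conversely, given a deterministic protocol, she simulates it and uses its input bits as the digits $b_0+1,\dots,b_s$ of numbers in $[0,2^{-b_0})$. This meets the power constraint, and the $\tilde O_r$ are the deterministic views. In both directions, (20) shows that the net key length changes by $O(nL)$ bits. ∎

## VIII. Discussion, Open Questions and Future Directions

The capacity of these channels is independent of the group size, but the number of independent states needed to get very close to it is exponential in that size. Longer packets, interaction and nonlinear coding do not remove this cost. By Remark 2, it comes from not knowing Eve's states.

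Below the threshold, we have not determined the gap for general protocols. Theorem 2 gives $\Omega(1/\log n)$, and we conjecture that the gap is in fact constant, as in Theorem 3.

A proof would have to use more than the distances between patterns, as the following example shows. Index $n=2^r$ packets by $\mathbb F_2^r$, let the receivers get the affine hyperplanes, and let Eve get each packet with probability $1/2$. Any two patterns then differ for about half of the receivers. Let $\mathbf M$ generate the Reed–Muller code of order $\lfloor r/2\rfloor$. Its rank on a hyperplane is $(1/4+o(1))n$. Its mean rank on Eve's set is $(1/2-o(1))n$, because these codes achieve the capacity of the erasure channel [19]. So, for this nonrandom array of states, Lemma 3 gives the rate $1/4-o(1)$ in characteristic two.

It is also open whether the factor $\sqrt{\log k}$ in Theorem 2 can be removed, and whether keeping the states private helps when packets are short.

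## Appendix: Some Proofs

*Proof of (15).* It suffices to treat one layer. By symmetry, assume that its erasure probability is $\theta\le1/2$. Put $\psi(x)=\min(x,\sqrt x)$ and $x_w=n\theta^w(1-\theta)^{j-w}$. Up to the factor $a_i$, the layer contributes $\sum_w\binom jw\psi(x_w)$ to $\Phi_j$.

Passing to $j+1$ replaces $\psi(x)$ by $\psi(\theta x)+\psi((1-\theta)x)$. This is at least $\psi(x)$, and it equals $(\sqrt\theta+\sqrt{1-\theta})\psi(x)$ when $x\ge1/\theta$. So it is enough to show that the terms with $x_w\ge1/\theta$ form a constant fraction of the sum.

We have $x_0\ge2^{\eta k}\ge1/\theta$. If all $x_w\ge1/\theta$, we are done. Otherwise $\theta<1/2$. Let $w_0$ be the last index with $x_w\ge1/\theta$, so that $x_{w_0}\le\theta^{-2}$. Since
$$\log x_w=\log n-jH_b(\theta)-(w-\theta j)\log\frac{1-\theta}\theta,$$
we get $w_0\ge(\theta+c_\eta)j$ for large $k$.

For $w\ge w_0$, consecutive terms $\binom jwx_w$ therefore have ratio at most $\theta/(\theta+c_\eta)<1$. It follows that
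$$\sum_{w>w_0}\binom jw\psi(x_w)\le c'_\eta\binom j{w_0}x_{w_0}\le\frac{c'_\eta}\theta\binom j{w_0}\psi(x_{w_0}).\qquad∎$$

*Proof of Lemma 4.* Put $b=N-\mathbb E\dim\sum_{v\in T}W_v$. For a Hermitian matrix $Q\succeq I$, let $Q|_W$ be its compression to the subspace $W$. Define
$$F(Q)=\sum_vp_v\ln\det(Q|_{W_v})-\ln\det Q+(b+\zeta)\ln\|Q\|.$$

For each $T$, write $\mathbb C^N$ as a direct sum of subspaces $W_v^T\subseteq W_v$, for $v\in T$, and one further subspace of dimension $N-\dim\sum_{v\in T}W_v$. By Fischer's inequality, the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Also $\det(Q|_{W_v^T})\le\det(Q|_{W_v})$, since $Q\succeq I$. Hence
$$\ln\det Q\le\sum_{v\in T}\ln\det(Q|_{W_v})+\Big(N-\dim\sum_{v\in T}W_v\Big)\ln\|Q\|+c_T,$$
where $c_T$ accounts for the change of basis and does not depend on $Q$.

Averaging over $T$ gives $F(Q)\ge\zeta\ln\|Q\|-\mathbb Ec_T$. So $F$ attains a minimum on $\{Q\succeq I\}$. Let $Q$ be a minimizer. Let $\Pi_v$ be the orthogonal projection onto $Q^{1/2}W_v$, and put $M=\sum_vp_v\Pi_v$.

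Let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue below one. For $t\ge0$, the matrix $Q_t=Q^{1/2}(I+t\Pi)Q^{1/2}$ satisfies $Q_t\succeq I$ and $\|Q_t\|\le(1+t)\|Q\|$. At $t=0$, the derivative of $\ln\det(Q_t|_{W_v})$ is $\operatorname{tr}\Pi\Pi_v$, and that of $\ln\det Q_t$ is $\operatorname{tr}\Pi$. Minimality gives
$$0\le\operatorname{tr}\Pi(M-I)+b+\zeta.$$
That is, $\operatorname{tr}\min(M,I)\ge N-b-\zeta$.

Now set $A_v=p_vB\Pi_vB$, where $B=\max(M,I)^{-1/2}\preceq I$. Then $\sum_vA_v=\min(M,I)$ and $A_v\preceq p_vI$. The range of $A_v$ lies in $BQ^{1/2}W_v$, which gives the rank bound. ∎

## References

[1] M. Jafari Siavoshani, S. Mishra, C. Fragouli, and S. N. Diggavi, "Group secret key agreement over state-dependent wireless broadcast channels," arXiv:1604.02380, 2016.

[2] M. Jafari Siavoshani, C. Fragouli, S. Diggavi, U. Pulleti, and K. Argyraki, "Group secret key generation over broadcast erasure channels," *Proc. Asilomar Conf.*, 2010.

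[3] I. Safaka et al., "Exchanging secrets without using cryptography," arXiv:1105.4991, 2011.

[4] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[5] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I," *IEEE Trans. Inf. Theory*, 1993.

[6] I. Csiszár and P. Narayan, "Secrecy capacities for multiterminal channel models," *IEEE Trans. Inf. Theory*, 2008.

[7] A. Khisti, A. Tchamkerten, and G. Wornell, "Secure broadcasting over fading channels," *IEEE Trans. Inf. Theory*, 2008.

[8] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," arXiv:1404.5715, 2014.

[9] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, 2016.

[10] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," *IEEE Trans. Inf. Theory*, 2016.

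[11] F. Chung, R. Graham, P. Frankl, and J. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory A*, 1986.

[12] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[13] S. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," Tech. Rep., Univ. of Toronto, 1982.

[14] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, 1997.

[15] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, 2002.

[17] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, 2008.

[18] R. Rado, "Note on independence functions," *Proc. London Math. Soc.*, 1957.

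[19] S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, 2017.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.
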